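# SEPARABLE OBJECTIVES AND THE EXACT CONVERGENCE RATE OF EMPIRICAL ESTIMATES UNDER TWO-POINT MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková and Lachout (1992) estimated the optimal value of a stochastic program from a dependent sample, using only the joint laws of pairs of observations. They obtained every convergence exponent below $1/2$ for objectives that are finite sums of products of a function of the decision and a function of the random element. We determine how far results based on pairs can be improved. The objective is continuous on compact sets, and an arbitrary continuous deterministic cost may be added to it.

The rate $N^{-1/2}$ holds for all such costs and all samples with summable two-point mixing coefficients if and only if the objective is a series of such products with bounded square sums. Otherwise it fails for a stationary, absolutely regular, pairwise independent sequence. For pairwise independent samples, the norm of the series is the exact asymptotic minimax constant. Under two-point strong mixing we also find, for every objective and marginal law, the worst bias up to absolute constants and the critical convergence exponent. For a truncated quadratic loss and the uniform law on the $n$-dimensional torus, this exponent is $\min\{1/2,\,2/(n+1)\}$.

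**Key words:** stochastic programming, empirical estimate, pairwise independence, two-point mixing, Schur multiplier, minimax lower bound.

## 1. Introduction

Let $(\Omega,\mathcal S,P)$ be a probability space, $X\subset E_n$ and $Z\subset E_s$ be nonempty compact subsets of Euclidean spaces, and $g$ be a continuous real function on $X\times Z$. Put $M=\max|g|$ and $g_x=g(x,\cdot)$. We write $\mu u$ for the integral of a function $u$ with respect to a signed measure $\mu$.

For a probability measure $\mu$ on $Z$ and a continuous function $c$ on $X$, consider the stochastic program with optimal value

$$v(c,\mu)=\min_{x\in X}\{\mu g_x+c(x)\}.$$

Here $c$ is a deterministic cost, such as the first-stage cost of a two-stage problem. If $\mu$ is unknown, it is replaced by the empirical measure $\mu_N$ of observations $\xi^1,\dots,\xi^N$ with law $\mu$. One then asks for which $\beta>0$

$$N^\beta\,|v(c,\mu_N)-v(c,\mu)|\to0\quad\text{in probability.}\tag{1}$$

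Kaňková and Lachout [10, Theorems 1 and 3] proved (1) for $\phi$-mixing samples with $\sum\phi(k)<\infty$ in two situations.

I. The objective is a finite sum $\sum_i h_i(x)G_i(z)$, and $\beta<1/2$.

II. The objective is Lipschitz in $x$, uniformly in $z$, and $\beta<1/(n+2)$.

Both results come from Chebyshev's inequality [10, Lemma 4] and a union bound. Only the laws of the pairs $(\xi^j,\xi^k)$ enter, so the results remain true under the two-point condition of Definition 1 below.

If $\phi$-mixing of the whole past and future is used, the gap between I and II disappears. The invariance principle of [7] then gives the rate $N^{-1/2}$ for Lipschitz objectives, as for independent samples [13]. It remains to ask what can be deduced from pairs, and whether the product form in I is only a convenience of the proof. This matters whenever only covariances are controlled, for example with pairwise independent scenario generators.

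Earlier work on this question treats particular functionals. Pairwise independence does not imply the central limit theorem [1, 9], even with stationarity and absolute regularity [4]. Bobkov and Ledoux [3] bounded Kantorovich distances of empirical measures under pairwise independence and under two-point mixing. Narayanan [11] showed that the expected maximum of a pairwise independent random walk can have order $\sqrt N\log N$, and no more. We know of no earlier necessary and sufficient condition for a general objective.

The aim of this paper is to give one. We shall show that form I, with infinite series allowed, is necessary for the rate $N^{-1/2}$ (Theorem 1). No other estimator avoids this restriction (Theorem 2). For the remaining objectives, the interval for $\beta$ is determined by one-sided approximation by such series (Theorems 3 and 4).

Several ideas are borrowed. The Hilbert space upper bound is of the kind used in [3, 6, 11]. Cancelling the correlations of biased observations by balanced ones appears in [11]. Dual certificates for a factorization norm give lower bounds for locally private estimation in [8], and one-sided approximation is dual to limited independence in [2].

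REMARKS:

1. The term $c$ allows the minimizers to lie anywhere in $X$. Our lower bounds use costs $c(x)=-\mu g_x$, whose addition preserves both classes I and II.
2. Such a cost need not preserve convexity. We make no assertion about convex programs as a class, about estimates of solutions, or about chance constraints.

## 2. Some auxiliary definitions

DEFINITION 1. *A sample is a finite or infinite sequence $\xi^1,\xi^2,\dots$ of $Z$-valued random vectors with a common law $\mu$, its marginal. Its two-point mixing coefficients are*

$$\alpha_2(k)=\sup_{j,S,T}\big|P\{\xi^j\in S,\ \xi^{j+k}\in T\}-\mu(S)\mu(T)\big|,$$

*where $S,T$ are Borel sets. We put $\bar\alpha=\sum_{k\ge1}\alpha_2(k)$.*

Pairwise independence means $\bar\alpha=0$. Since $\alpha_2(k)\le\phi(k)$, the samples of [10] have $\bar\alpha<\infty$. We shall use the standard inequality

$$|\operatorname{Cov}(u(\xi^j),u'(\xi^{j+k}))|\le4\alpha_2(k)\sup|u|\,\sup|u'|.\tag{2}$$

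Absolute regularity has its usual meaning, involving the whole past and future [5].

DEFINITION 2. *The function $g$ is $\ell^2$-separable if there are continuous real functions $b,h_i,G_i$ such that*

$$g(x,z)=b(x)+\sum_{i=1}^\infty h_i(x)G_i(z)\tag{3}$$

*and the maps $h=(h_i)$ and $G=(G_i)$ are bounded in $\ell^2$. We denote by $\gamma(g)$ the infimum of $\sup_x\|h(x)\|\sup_z\|G(z)\|$ over all such representations. If there is none, $\gamma(g)=\infty$.*

Apart from the free term $b$, this is the Schur multiplier norm [12]. Direct sums of representations show that $\gamma$ is a seminorm. The definition also applies to matrices, for which $\gamma$ is finite.

DEFINITION 3. *For a probability measure $\mu$ on $Z$ and $\lambda>0$, let*

$$K(\lambda)=\inf\Big\{\lambda\gamma(f)+\max_x\mu r_x:\ g(x,z)=e(z)+f(x,z)+r(x,z),\ r\ge0\Big\},$$

*where $e,f,r$ are continuous. Put*

$$\beta^*=\sup\{\beta\in[0,1/2]:\ K(\lambda)=O(\lambda^{2\beta})\text{ as }\lambda\to0\}.$$

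The function $K$ is nondecreasing and bounded by $2M$. Our examples will be assembled from the following pieces.

DEFINITION 4. *A block of length $L$ consists of a finitely valued random variable, called the mark, and a sample $\zeta^1,\dots,\zeta^L$ whose terms are conditionally independent given the mark. Let $\mu$ be its marginal.*

*The block is admissible if its two-point coefficients are at most $1/L$. It is $(p,y)$-biased if there is a set of marks of probability $p$, called favourable, with the following property. Given a favourable mark, the $\zeta^i$ have a common law $Q$, and $(\mu-Q)g_\theta\ge y$ for some $\theta\in X$ determined by the mark.*

Finally, put

$$c_\mu(x)=-\mu g_x,\qquad D_N=\max_x(\mu-\mu_N)g_x,\qquad \Delta_N(g)=\max_x|(\mu-\mu_N)g_x|.$$

If $x^*$ minimizes $\mu g_x+c(x)$, then

$$(\mu-\mu_N)g_{x^*}\le v(c,\mu)-v(c,\mu_N)\le D_N.\tag{4}$$

The right inequality is an equality for $c=c_\mu$. Thus $D_N$ is itself the error of an empirical optimal value.

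## 3. Main results

We first treat the rate $N^{-1/2}$, then slower rates, and then an example. The lemmas are proved in the Appendix.

### a) The rate $N^{-1/2}$

**Theorem 1.** *The following assertions are equivalent.*

1. *The function $g$ is $\ell^2$-separable.*
2. *For every infinite sample with $\bar\alpha<\infty$ and every continuous $c$, the sequence $\sqrt N\,(v(c,\mu_N)-v(c,\mu))$ is bounded in probability.*
3. *The same holds for every strictly stationary, absolutely regular, pairwise independent sample and every continuous $c$.*

*If $g$ is not $\ell^2$-separable, there are a sample as in assertion 3 and integers $N_j\to\infty$ such that $\sqrt{N_j}\,D_{N_j}\to\infty$ in probability.*

The samples that satisfy the summable $\phi$-mixing condition for pairs form a class between those of assertions 2 and 3. The equivalence therefore holds for them too.

To compare the empirical estimate with other estimators, put

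$$R_N(c)=\inf_T\ \sup\ E\big(T(\xi^1,\dots,\xi^N)-v(c,\mu)\big)^2.$$

The infimum is over all measurable $T$, which may depend on $g$ and $c$. The supremum is over all pairwise independent samples of size $N$, with any marginal $\mu$ on $Z$.

**Theorem 2.** *Whether $\gamma(g)$ is finite or not,*

$$\lim_{N\to\infty}N\sup_cR_N(c)=\gamma(g)^2.$$

*The empirical estimate has mean square error at most $\gamma(g)^2/N$ for every $N$, every $c$ and every pairwise independent sample.*

*Moreover, if $0<d<\gamma(g)$, there is a cost $c$ with the following property. For all large $N$ and every estimator $T$, some pairwise independent sample satisfies*

$$P\big\{|T-v(c,\mu)|\ge d/(2\sqrt N)\big\}\ge1/5.$$

The proofs rest on four lemmas. The first is the upper bound. The second turns the absence of a good representation (3) into a random perturbation of a probability measure. The third hides this perturbation in a pairwise independent block, and the fourth joins blocks into one sequence.

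**Lemma 1.** *Every sample with $\bar\alpha<\infty$ satisfies $E\Delta_N(g)^2\le(1+16\bar\alpha)\gamma(g)^2/N$.*

**Lemma 2.** *Let $0<d<\gamma(g)$. There are a finite set $B\subset Z$, a probability measure $q$ on $B$ with positive rational weights, and a finitely valued random pair $(\theta,V)$ with the following properties. The point $\theta$ lies in $X$, $V$ is a signed measure on $B$ of total mass zero, and*

$$Vg_\theta=d,\qquad E(Vu)^2\le\operatorname{Var}_qu\quad\text{for every }u:B\to E_1.$$

**Lemma 3.** *Let $q,\theta,V$ be as in Lemma 2 and $0<p<1$. For every sufficiently large $L$ such that $Lq$ has integer weights, there is a pairwise independent block of length $L$ with marginal $q$ that is $(p,ad)$-biased, where*

$$a=\frac{p^{-1/2}-1}{\sqrt{L-1}}.$$

*Its favourable conditional laws are the measures $Q=q-aV$.*

**Lemma 4.** *For each $j\ge1$, let an admissible $(p_j,y_j)$-biased block of length $L_j\ge2$ be given, with $p_j,y_j>0$ and with the same marginal $\mu$. Then there are a strictly stationary, absolutely regular sample with marginal $\mu$ and $\bar\alpha\le1$, and integers $N_j\to\infty$, such that*

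$$L_j\le N_j\le\frac{6j2^jL_j}{p_j},\qquad P\Big\{D_{N_j}\ge\frac{y_jL_j}{N_j}-\frac{jM}{\sqrt{N_j}}\Big\}\to1.\tag{5}$$

*If all the blocks are pairwise independent, so is the sample.*

For $0<\beta<1/2$, relation (5) implies that, with probability tending to one,

$$N_j^\beta D_{N_j}\ge\frac{L_j^\beta p_jy_j}{6j2^j}-jML_j^{\beta-1/2}.\tag{6}$$

*Proof of Theorem 1.* Assertion 1 implies assertion 2 by (4) and Lemma 1. Assertion 2 contains assertion 3. It remains to construct the sample when $\gamma(g)=\infty$.

Apply Lemma 2 with $d=4^j$ to obtain $q_j$, and put $\mu=\sum_{j\ge1}2^{-j}q_j$. For each $j$, take a block from Lemma 3 with $p=1/4$, and call its length $L_j$. Given the mark, replace the conditional law $Q_i$ of its $i$-th term by

$$\mu+2^{-j}(Q_i-q_j).$$

This is a probability measure because $\mu\ge2^{-j}q_j$. For the original block,

$$EQ_i=q_j,\qquad E[(Q_i-q_j)\otimes(Q_k-q_j)]=0\quad(i\ne k).$$

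Hence the new block is pairwise independent with marginal $\mu$. It is $(1/4,\,2^j/\sqrt{L_j})$-biased.

Lemma 4 now gives a sample of the required kind. With probability tending to one,

$$\sqrt{N_j}\,D_{N_j}\ge\frac{2^j\sqrt{L_j}}{\sqrt{24j2^jL_j}}-jM=\frac{2^{j/2}}{\sqrt{24j}}-jM.$$

The right side tends to infinity, so assertion 3 fails for $c=c_\mu$. ∎

*Proof of Theorem 2.* The upper bound follows from (4) and Lemma 1 with $\bar\alpha=0$.

For the lower bounds, fix $0<d<d'<\gamma(g)$, apply Lemma 2 with $d'$, and take $c=c_q$. Let $L$ be the least integer not below $N$ for which $Lq$ has integer weights, so that $L/N\to1$. We compare two kinds of samples:

- the first $N$ terms of the block of Lemma 3, for which $v(c,q)=0$;
- independent samples from a favourable law $Q=q-aV$, for which $v(c,Q)\le-aVg_\theta=-ad'$.

With probability $p$, a sample of the first kind is drawn as a sample of the second kind.

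Suppose that $T$ has worst mean square error $R<\infty$. Under each favourable $Q$, the $L^2$ norm of $T$ is at least $ad'-\sqrt R$. The first sample therefore gives $\sqrt R\ge\sqrt p\,(ad'-\sqrt R)$, that is,

$$\sqrt R\ge\frac{1-\sqrt p}{1+\sqrt p}\cdot\frac{d'}{\sqrt{L-1}}.$$

Letting $N\to\infty$ and then $p\to0$, we get $\liminf NR_N(c)\ge d'^2$. Since $d'$ can approach $\gamma(g)$, the limit formula follows.

For the last assertion take $p=1/4$ and $t=d/(2\sqrt N)$. For large $N$ we have $ad'\ge2t$. Suppose that $|T-v(c,Q)|\ge t$ has probability below $1/5$ under every favourable $Q$. Then $T<-t$ has probability above $4/5$ under each of them. Under the first sample it therefore has probability above $1/5$, while the true value is zero. ∎

### b) Slower rates

We now fix the marginal $\mu$. Let $B_N$ be the supremum of the bias $v(c,\mu)-Ev(c,\mu_N)$ over all continuous $c$ and all strictly stationary samples with marginal $\mu$ and $\bar\alpha\le1$.

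**Theorem 3.** *For every continuous $g$ and every $\mu$, the following assertions hold.*

1. *For every $N\ge1$,*
$$\tfrac14K(N^{-1/2})\le B_N\le5K(N^{-1/2}).$$
2. *If $0<\beta<\beta^*$, then (1) holds for every continuous $c$ and every infinite sample with marginal $\mu$ and $\bar\alpha<\infty$.*
3. *If $\beta^*<1/2$ and $\beta>\beta^*$, there are a strictly stationary, absolutely regular sample with marginal $\mu$ and $\bar\alpha\le1$, and integers $N_j\to\infty$, such that $N_j^\beta D_{N_j}\to\infty$ in probability.*

Unless every $g_x$ is $\mu$-almost surely constant, the central limit theorem excludes $\beta\ge1/2$ already for independent samples and $c=c_\mu$. Apart from this trivial case, Theorem 3 determines the interval for $\beta$ up to its endpoint.

The lower bounds need one more lemma.

**Lemma 5.** *Let $\lambda>0$ and $\kappa<K(\lambda)/2$. There is a finitely valued random pair $(\theta,Q)$, where $\theta\in X$ and $Q$ is a probability measure on $Z$, such that*

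$$EQ=\mu,\qquad E(\mu-Q)g_\theta\ge\kappa,\qquad\operatorname{Var}Q(S)\le\lambda^2\quad\text{for all Borel }S.$$

Take $\lambda=L^{-1/2}$, use $(\theta,Q)$ as a mark, and draw $L$ terms independently from $Q$. The resulting block has marginal $\mu$. It is admissible because $|\operatorname{Cov}(Q(S),Q(T))|\le1/L$.

*Proof of Theorem 3.* For a decomposition as in Definition 3, nonnegativity of $r$ gives

$$D_N\le(\mu-\mu_N)e+\Delta_N(f)+\max_x\mu r_x.$$

The first term has mean zero. By Lemma 1,

$$ED_N\le\sqrt{1+16\bar\alpha}\;K(N^{-1/2}).\tag{7}$$

Together with (4), this proves the upper bound in assertion 1.

Put $W=(\mu-\mu_N)g_{x^*}$. Then $EW=0$, and (2) gives $EW^2\le(1+8\bar\alpha)M^2/N$. By (4),

$$E|v(c,\mu)-v(c,\mu_N)|\le E(D_N-W)+E|W|=ED_N+E|W|.$$

Assertion 2 now follows from (7).

For the lower bound in assertion 1, let $0<\kappa<K(N^{-1/2})/2$; if $K(N^{-1/2})=0$, use (4) and $EW=0$ instead. Concatenate independent copies of the block of length $N$ given by Lemma 5, and shift the origin uniformly over $N$ positions. This sequence is strictly stationary, and $\bar\alpha\le(N-1)/N$.

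One block contains at least half of the indices $1,\dots,N$. Let $\theta$ be the point in its mark. Given the shift, the other observations are independent of $\theta$ and have law $\mu$. Hence

$$ED_N\ge E(\mu-\mu_N)g_\theta\ge\kappa/2.$$

Taking $c=c_\mu$ and letting $\kappa$ increase to $K(N^{-1/2})/2$ proves assertion 1.

For assertion 3 we may assume $\beta^*<\beta'<\beta<1/2$. Since $K$ is monotone and is not $O(\lambda^{2\beta'})$, there are arbitrarily large integers $L$ with $K(L^{-1/2})>2L^{-\beta'}$. For such $L$, apply Lemma 5 with $\kappa=L^{-\beta'}$, and put $Y=(\mu-Q)g_\theta$. As $Y\le2M$ and $EY\ge\kappa$,

$$\int_{\kappa/2}^{2M}P\{Y\ge y\}\,dy\ge\kappa/2.$$

Consequently, some $y>0$ and $p=P\{Y\ge y\}$ satisfy

$$py\ge\frac{\kappa}{2\ln(4M/\kappa)}.$$

The block is $(p,y)$-biased. Choose such lengths $L_j$ growing fast enough that the first term on the right of (6) tends to infinity and the second tends to zero. Lemma 4 completes the proof. ∎

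### c) An example

The following objective is Lipschitz, so it falls under case II. Its expectation does not depend on $x$, and no added cost is needed for the lower bound on the exponent.

**Theorem 4.** *Let $X=Z=[0,1]^n$, let $\mu$ be uniform, and let*

$$g(x,z)=\min\{\operatorname{dist}(x-z,\mathbb Z^n)^2,\ 1/16\}.$$

*Then $g$ is $\ell^2$-separable if and only if $n\le2$, and*

$$\beta^*=\min\{1/2,\ 2/(n+1)\}.$$

*For $n\ge4$ there are a strictly stationary, absolutely regular, pairwise independent sample with marginal $\mu$, and integers $N_j\to\infty$, such that for every $\beta>2/(n+1)$*

$$N_j^\beta\big(v(0,\mu)-v(0,\mu_{N_j})\big)\to\infty\quad\text{in probability.}$$

The proof is given at the end of the Appendix.

## 4. Appendix

*Proof of Lemma 1.* Take a representation (3), and put $H=\sup\|G\|$. Then

$$\Delta_N(g)\le\sup\|h\|\cdot\|\mu_NG-\mu G\|.$$

Grothendieck's inequality [12] states that a bounded real bilinear form $\Phi$ on $C(Z)\times C(Z)$ satisfies

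$$\Big|\sum_i\Phi(u_i,u_i')\Big|\le2\|\Phi\|\,\sup\Big(\sum_iu_i^2\Big)^{1/2}\sup\Big(\sum_iu_i'^2\Big)^{1/2}.$$

Applied to the covariance form in (2), it gives

$$\Big|\sum_i\operatorname{Cov}(G_i(\xi^j),G_i(\xi^{j+k}))\Big|\le8\alpha_2(k)H^2.$$

Also $\sum_i\operatorname{Var}G_i(\xi^j)\le H^2$. Expanding the square, we obtain $E\|\mu_NG-\mu G\|^2\le(1+16\bar\alpha)H^2/N$. ∎

*Proof of Lemma 2.* We first show that some restriction of $g$ to a finite set $A\times B$ has seminorm $\gamma_0>d$.

Suppose not, and fix $d<d'<\gamma(g)$ and $z_0\in Z$. On every finite subset of $X\times Z$ we can then find vectors with

$$\|h(x)\|\le1,\quad\|G(z)\|\le d',\quad g(x,z)-g(x,z_0)=\langle h(x),G(z)-G(z_0)\rangle.\tag{8}$$

These are closed conditions on a bounded positive semidefinite Gram kernel on the disjoint union of $X$ and $Z$. By Tychonoff's theorem, (8) can be satisfied on all of $X\times Z$ in some Hilbert space.

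Replace $h(x)$ by its projection onto the closed span of the vectors $G(z)-G(z_0)$. Relation (8) persists. It shows, together with boundedness, that $h$ is now weakly continuous. The closed span of $h(X)$ is therefore separable. Replace $G(z)$ by its projection onto this span. Again (8) persists, and $G$ becomes weakly continuous.

Coordinates in an orthonormal basis now give a representation (3), with $b(x)=g(x,z_0)-\langle h(x),G(z_0)\rangle$. Thus $\gamma(g)\le d'$, a contradiction.

Fix such $A$ and $B$, and regard functions and measures on $B$ as column vectors. Consider the program of minimizing $t$ over positive semidefinite $B\times B$ matrices $\Gamma$, subject to

$$\Gamma(z,z)\le t\quad(z\in B),\qquad(wg_x)^2\le w^{\mathsf T}\Gamma w\quad\Big(x\in A,\ \sum_zw(z)=0\Big).$$

Its value is at least $\gamma_0^2$. Indeed, write a feasible $\Gamma$ as the Gram matrix of vectors $G(z)$. For each $x$, the map $\sum_z w(z)G(z)\mapsto wg_x$, with $w$ of mass zero, is a well-defined linear functional of norm at most one. Representing it by $h(x)$ gives (3) on $A\times B$, with norm at most $\sqrt t$.

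The program is strictly feasible. Semidefinite duality gives a probability vector $q_0$ and positive semidefinite matrices $W_x$ with zero row sums such that

$$\sum_xW_x\preceq\operatorname{diag}q_0,\qquad\sum_xg_x^{\mathsf T}W_xg_x\ge\gamma_0^2.$$

Decompose the $W_x$ into matrices of rank one. We get finitely many points $x_i$ and vectors $w_i$ of mass zero with

$$\sum_i(w_iu)^2\le\operatorname{Var}_{q_0}u,\qquad\sigma^2:=\sum_i(w_ig_{x_i})^2\ge\gamma_0^2.$$

For the first inequality, apply the matrix inequality to $u-q_0u$.

Choose the index $i$ with probability $(w_ig_{x_i})^2/\sigma^2$, and put

$$\theta=x_i,\qquad V=\frac{d\,w_i}{w_ig_{x_i}}.$$

Then $Vg_\theta=d$ and $E(Vu)^2\le(d/\gamma_0)^2\operatorname{Var}_{q_0}u$. Since $d<\gamma_0$, there is a positive rational probability vector $q\ge(d/\gamma_0)^2q_0$. It satisfies $\operatorname{Var}_qu\ge(d/\gamma_0)^2\operatorname{Var}_{q_0}u$, as required. ∎

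*Proof of Lemma 3.* Put

$$\varepsilon=\sqrt p,\qquad\eta=\frac{\varepsilon}{1-\varepsilon},\qquad C=\operatorname{diag}q-qq^{\mathsf T}.$$

By Lemma 2, the matrix $C-EVV^{\mathsf T}$ is positive semidefinite with zero row sums. Its spectral decomposition provides a symmetric, finitely valued random vector $V'$ of mass zero whose covariance is this matrix. Take $V'$ independent of $(\theta,V)$. With a further independent choice, define

$$W=\begin{cases}-V&\text{with probability }\varepsilon,\\ \eta V+\sqrt{\eta/(1-\varepsilon)}\;V'&\text{with probability }1-\varepsilon.\end{cases}$$

Since $(1-\varepsilon)\eta=\varepsilon$ and $\varepsilon+(1-\varepsilon)\eta^2=\eta$, we have $EW=0$ and $EWW^{\mathsf T}=\eta C$. For large $L$, the vector $q+aW$ is always a probability vector.

Construct the block by one of two rules.

- With probability $\varepsilon$, draw all terms independently from $q+aW$. Two distinct terms then have joint law $qq^{\mathsf T}+a^2\eta C$.
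- With probability $1-\varepsilon$, list $Lq(z)$ copies of each $z\in B$ in uniformly random order. Two distinct terms then have joint law $qq^{\mathsf T}-C/(L-1)$.

The mark records the rule and all the random choices in $W$ and $\theta$, or the order. Our choice of $a$ gives

$$\varepsilon a^2\eta=\frac{1-\varepsilon}{L-1},$$

so every pair has law $qq^{\mathsf T}$. The first rule with the choice $W=-V$ occurs with probability $\varepsilon^2=p$. In that case $Q=q-aV$ and $(q-Q)g_\theta=ad$. ∎

*Proof of Lemma 4.* Call the $j$-th block type $j$, and give it probability $\rho_j=2^{-j}/L_j$. Give the remaining probability $\rho_0\ge1/2$ to type $0$, a single observation from $\mu$. The mean length is $\bar L=\rho_0+1\in[1,2]$.

Concatenate independent blocks with this type distribution. The triple consisting of type, mark and position within the block is a countable, irreducible Markov chain. It is positive recurrent because $\bar L<\infty$, and aperiodic because of type $0$. Take its stationary version, which is absolutely regular [5, Theorem 3.2]. Each $\xi^k$ can be generated from the state at time $k$ and an independent uniform variable. Hence $(\xi^k)$ is strictly stationary and absolutely regular.

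Let $\mathcal H$ be generated by the types and boundaries of all blocks. Given $\mathcal H$, the marked blocks are independent and have their prescribed laws. Thus every observation has conditional law $\mu$, and pairwise independence of the blocks passes to the sequence. A given time lies in a block of type $j\ge1$ with probability $2^{-j}/\bar L$. Admissibility therefore gives

$$\alpha_2(k)\le\sum_{j:\,L_j>k}\frac{2^{-j}}{L_j},\qquad\bar\alpha\le1.$$

Put $m_j=\lceil j/(\rho_jp_j)\rceil$ and $N_j=3m_j$. These integers satisfy the bounds in (5). Consider the first $m_j$ blocks that start at positive times. By the law of large numbers, they all lie in $[1,N_j]$ with probability tending to one. With probability at least $1-e^{-j}$, one of them has type $j$ and a favourable mark.

Fix one of these $m_j$ blocks. Condition on $\mathcal H$ and on its mark, in the case that it has type $j$, is favourable and lies in $[1,N_j]$. With $\theta$ given by this mark, consider

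$$\sum_{k=1}^{N_j}\big(\mu g_\theta-g(\theta,\xi^k)\big).$$

This sum is at most $N_jD_{N_j}$. Its conditional mean is at least $L_jy_j$, because the other blocks contribute zero.

Its conditional variance is at most $5M^2N_j$. Indeed, each term has variance at most $M^2$, and the terms of the chosen block are independent. A term in another block, of type $i$, is correlated with fewer than $L_i$ terms, and by (2) each such covariance is at most $4M^2/L_i$.

By Chebyshev's inequality, the sum is below $L_jy_j-jM\sqrt{N_j}$ with conditional probability at most $5/j^2$. The expected number of favourable blocks of type $j$ among the $m_j$ is at most $j+1$. So the probability that this happens for any of them is at most $5(j+1)/j^2$, which tends to zero. This proves (5). ∎

*Proof of Lemma 5.* Fix $\varepsilon>0$. By uniform continuity, there are finitely many points $x_i,z_k$ and continuous partitions of unity $(\chi_i)$ on $X$ and $(\tau_k)$ on $Z$ such that $\chi_i(x_i)>0$ and

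$$|g(x,z)-g(x_i,z_k)|\le\varepsilon\quad\text{whenever }\chi_i(x)\tau_k(z)>0.$$

Put $q_k=\mu\tau_k$. Let $K'$ be the quantity of Definition 3 for the matrix $g'=(g(x_i,z_k))$, the law $q$ and the given $\lambda$.

For a matrix $m$, write $Im=\sum_{i,k}\chi_i\tau_km_{ik}$. A decomposition $g'=e+f+r$ gives

$$g=Ie+(If-\varepsilon)+(Ir+g-Ig'+\varepsilon).$$

The last term lies between $Ir$ and $Ir+2\varepsilon$. Also $\gamma(If-\varepsilon)\le\gamma(f)$, by convexity of Hilbert balls. Hence $K(\lambda)\le K'+2\varepsilon$.

The number $K'$ is the value of the convex program of minimizing $t+\lambda\gamma(f)$ over $t,e,f$, subject to

$$r=g'-e-f\ge0,\qquad\sum_kq_kr_{ik}\le t\quad\text{for all }i.$$

It is strictly feasible. Let $\Pi_{ik}\ge0$ and $\nu_i\ge0$ be optimal multipliers for these constraints, and put $w_{ik}=\nu_iq_k-\Pi_{ik}$. The Lagrangian is

$$t\Big(1-\sum_i\nu_i\Big)+\lambda\gamma(f)+\langle w,g'-e-f\rangle.$$

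Its infimum equals $K'$. Therefore $\nu$ is a probability vector, the columns of $w$ sum to zero, and

$$\langle w,g'\rangle=K',\qquad|\langle w,f\rangle|\le\lambda\gamma(f)\quad\text{for all }f.\tag{9}$$

Since $\gamma$ vanishes on functions of $i$ alone, each row $w_i$ also sums to zero. As $w_i\le\nu_iq$, the rows with $\nu_i=0$ vanish, and we discard them.

Next we turn (9) into a variance bound. Let $\omega$ be a probability distribution on the sign vectors $u=(u_k)$, and put

$$s_i=\Big(\sum_u\omega_u(w_iu)^2\Big)^{1/2}.$$

The vectors $G_k=(\sqrt{\omega_u}\,u_k)_u$ have norm one, and $s_i=\|\sum_kw_{ik}G_k\|$. Choose unit vectors $h_i$ in the directions of these sums. Then (9), with $f_{ik}=\langle h_i,G_k\rangle$, gives $\sum_is_i\le\lambda$.

Take $\nu_i'=\frac12(\nu_i+s_i/\sum_ls_l)$, or $\nu'=\nu$ if all $s_i$ vanish. Then

$$\sum_i\frac{s_i^2}{\nu_i'}\le2\lambda^2.$$

The left side is linear in $\omega$. It is continuous and convex in $\nu'$ on the compact convex set of probability vectors $\nu'\ge\nu/2$. By the minimax theorem, a single such $\nu'$ satisfies

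$$\sum_i\frac{(w_iu)^2}{\nu_i'}\le2\lambda^2\tag{10}$$

for all sign vectors $u$. By convexity, (10) holds whenever $\max|u_k|\le1$.

Choose $i$ with probability $\nu_i'$, and put

$$\theta=x_i,\qquad Q'=q-\frac{w_i}{2\nu_i'}.$$

This is a probability vector, since $w_i\le\nu_iq\le2\nu_i'q$. We have $EQ'=q$. By (9), the mean of $\sum_k(q_k-Q_k')g(\theta,z_k)$ is $K'/2$. By (10), $\operatorname{Var}(Q'u)\le\lambda^2/2$ when $\max|u_k|\le1$.

Finally, $Q_k'=0$ whenever $q_k=0$, so we may define the probability measure

$$Q(dz)=\sum_{k:\,q_k>0}\frac{Q_k'}{q_k}\,\tau_k(z)\,\mu(dz).$$

Then $EQ=\mu$. Each $Q(S)$ has the form $Q'u$ with a nonrandom $u$ satisfying $0\le u_k\le1$, so $\operatorname{Var}Q(S)\le\lambda^2$. Also

$$E(\mu-Q)g_\theta\ge K'/2-2\varepsilon\ge K(\lambda)/2-3\varepsilon.$$

A sufficiently small $\varepsilon$ completes the proof. ∎

*Proof of Theorem 4.* Positive constants $C_0,C_1,\dots$ depend only on $n$. Write $g(x,z)=1/16-\psi(x-z)$, where

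$$\psi(y)=\sum_{m\in\mathbb Z^n}\big(1/16-\|y-m\|^2\big)_+.$$

The Fourier coefficients of $\psi$ are real and even. For $k\ne0$ they are a constant multiple of $\|k\|^{-n/2-1}J_{n/2+1}(\pi\|k\|/2)$ [14, Chapter IV, Theorem 4.15]. The asymptotics of the Bessel function give, for some phase $\vartheta$,

$$\hat\psi(k)=C_0\|k\|^{-(n+3)/2}\big(\cos(\pi\|k\|/2-\vartheta)+O(\|k\|^{-1})\big).\tag{11}$$

If $k_1\ge\|(k_2,\dots,k_n)\|$, increasing $k_1$ by one increases $\|k\|$ by an amount in $[2^{-1/2},1]$. At least one of the two corresponding cosines then has modulus above $1/2$. Thus, for large $R$,

$$|\hat\psi(k)|\ge C_1R^{-(n+3)/2}\ \text{ for at least }C_2R^n\text{ points with }R\le\|k\|\le2R.\tag{12}$$

**Separability.** We claim that

$$\gamma(g)=\sum_{k\ne0}|\hat\psi(k)|.$$

Expanding $\cos2\pi\langle k,x-z\rangle$ into two products gives the inequality "$\le$".

Conversely, let $U$ have Fourier coefficients $\operatorname{sign}\hat\psi(k)$ for $0<\|k\|\le R$, and zero otherwise. Convolution with $U$ annihilates constants and is a contraction on $L^2$, also for $\ell^2$-valued functions. Any representation (3) therefore gives

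$$\sum_{0<\|k\|\le R}|\hat\psi(k)|=\Big|\iint U(z-x)g(x,z)\,dx\,dz\Big|\le\sup\|h\|\sup\|G\|.$$

This proves the claim. By (11) and (12), the series converges exactly when $n\le2$. In that case $K(\lambda)\le\lambda\gamma(g)$, so $\beta^*=1/2$.

**Approximation for $n\ge3$.** Let $\psi_\delta$ be the convolution of $\psi$ with the centred Gaussian law of covariance $\delta^2I$. The function $\psi(y)+\|y\|^2$ is convex, being the supremum of $\|y\|^2$ and a family of affine functions. Jensen's inequality gives $\psi\le\psi_\delta+n\delta^2$. Hence

$$f(x,z)=1/16-\psi_\delta(x-z)-n\delta^2$$

satisfies $f\le g$ and $\mu(g_x-f_x)=n\delta^2$. By (11), for small $\delta$,

$$\gamma(f)\le\sum_{k\ne0}|\hat\psi(k)|e^{-2\pi^2\delta^2\|k\|^2}\le\begin{cases}C_3\ln(1/\delta),&n=3,\\ C_3\delta^{-(n-3)/2},&n\ge4.\end{cases}$$

Taking $\delta=\lambda^{2/(n+1)}$ shows that $\beta^*\ge\min\{1/2,2/(n+1)\}$.

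**A pairwise independent block for $n\ge4$.** Let $\chi\ge0$ be smooth and even, supported in $1/2\le\|k\|\le3$, and equal to one on $1\le\|k\|\le2$. For a large integer $R$, define a new function $U$ by

$$\hat U(k)=\varepsilon R\,\chi(k/R)\,\hat\psi(k),$$

where $\varepsilon>0$ will depend only on $n$. Thus $U$ is $\varepsilon R$ times the convolution of the Lipschitz function $\psi$ with a Schwartz kernel of integral zero, rescaled to width $1/R$. Together with (11) and (12), this gives

$$|U|\le C_4\varepsilon,\qquad\hat U(k)^2\le C_5\varepsilon^2R^{-(n+1)},\qquad\int U\psi\ge C_6\varepsilon R^{-2}.$$

Let $F$ be the Fejér probability density with $\hat F(k)=\prod_i(1-|k_i|/(6R))_+$. It satisfies $\hat F\ge2^{-n}$ on the support of $\hat U$. Put $m=12R$ and $L=Rm^n$. Fix $\varepsilon$ so small that $|U|\le1$ and

$$t_k:=\frac{\hat F(k)^2}{L-1}-\hat U(k)^2\ge0\qquad(k\ne0).$$

For large $R$ we have $0<t:=\sum_{k\ne0}t_k\le m^n/(L-1)\le1/2$.

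Let $\theta$ be uniform on the grid $\Lambda=m^{-1}\{0,\dots,m-1\}^n$. Construct a block of length $L$ by one of three equally likely rules.

1. Draw the terms independently from the density $1+U(z-\theta)$.
2. Choose $k$ with probability $t_k/t$, and draw the terms independently from the density $1+\sqrt{2t}\cos2\pi\langle k,z-\theta\rangle$.
3. List $R$ copies of $\Lambda$ in uniformly random order $y_1,\dots,y_L$, and draw the terms independently from the densities $F(z-y_i)$.

All these densities have frequencies with $|k_i|<m/2$. Averaging one of them, or a product of two, over shifts in $\Lambda$ therefore equals averaging over all shifts. Each rule has uniform marginals and gives a pair density

$$1+\sum_{k\ne0}b_k\cos2\pi\langle k,z-z'\rangle,$$

where $b_k$ equals $\hat U(k)^2$, $t_k$ and $-\hat F(k)^2/(L-1)$, respectively. For the third rule we used the law of a pair in a random ordering, as in Lemma 3. The three coefficients add to zero, so the block is pairwise independent.

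Under the first rule, $(\mu-Q)g_\theta=\int U\psi$. The block is thus $(1/3,\,C_7L^{-2/(n+1)})$-biased. Apply Lemma 4 with $R=R_02^{j^2}$, where $R_0$ is a large integer. By (6), $N_j^\beta D_{N_j}\to\infty$ in probability for every $\beta\in(2/(n+1),1/2)$, and hence for all larger $\beta$.

Since $c_\mu$ is constant, $D_N=v(0,\mu)-v(0,\mu_N)$. Finally, assertion 2 of Theorem 3 shows that $\beta^*\le2/(n+1)$. ∎

## 5. Conclusion

When only pairs of observations are controlled and the deterministic cost is arbitrary, the finite sums of [10] can be replaced by the series (3), and by no larger class, if the rate $N^{-1/2}$ is required. For pairwise independent samples, the empirical estimate attains the asymptotic minimax constant $\gamma(g)$. For Lipschitz objectives, Theorem 4 shows that an exponent of order $1/n$, as found in [10], cannot be avoided under conditions on pairs alone.

The lower bounds in Theorems 1, 2 and 4 use pairwise independent samples. Those in Theorem 3 use the wider class of two-point strongly mixing samples, and we do not claim that $K$ describes the pairwise independent case for every objective. None of the lower bounds is asserted under summable $\phi$-mixing of the whole past and future.
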